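\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}

\def\bu{{\mathbf u}}\def\bv{{\mathbf v}}\def\bx{{\mathbf x}}\def\by{{\mathbf y}}\def\bz{{\mathbf z}}
\def\bA{{\mathbf A}}\def\bB{{\mathbf B}}\def\bD{{\mathbf D}}\def\bG{{\mathbf G}}\def\bI{{\mathbf I}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\E}{\mathbb E}\newcommand{\F}{\mathbb F}\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}\newcommand{\QQ}{\mathbb Q}
\newcommand{\op}[1]{\|#1\|_{r\to r}}
\newcommand{\out}[1]{\|#1\|_{\mathrm{out}}}

\title{Wasserstein Robust Multivariate Linear Regression Is Hard\\ for Every Efficient Predictor, Even with Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
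\maketitle

\begin{abstract}
We determine the $\ell_r$ norms for which {\em Multivariate Linear Regression (MLR)} can efficiently be made distributionally robust, when one norm defines both the loss and the Wasserstein metric. For $r\in\{1,2,\infty\}$ the {\em Distributionally Robust Optimization (DRO)} problem is a linear or semidefinite program. For every other rational $r$, unless NP has randomized subexponential-time algorithms, no efficient algorithm finds an efficiently computable predictor, linear or not, whose worst-case loss is within a polylogarithmic factor of that of the best linear predictor. This holds with standard Gaussian covariates, noiseless responses, and a known coefficient matrix. For algorithms that return a coefficient matrix, and hence for every tractable relaxation, the factor in dimension $d$ rises to $2^{(\log d)^{1-\tau}}$ for every $\tau>0$. The proof hides a rank-one matrix by means of a proof system built from alternating forms. We also show that a constant factor is achievable in polynomial time if the predictor sees a batch of unlabeled test points.
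\end{abstract}

\section{Introduction}

We study the computational cost of protecting a linear model with several responses against distribution shift. In Wasserstein {\em Distributionally Robust Optimization (DRO)}, a predictor is judged by its largest expected loss over a ball of distributions around the nominal one \cite{MEK,GCK}. For one response and a convex Lipschitz loss, the optimal linear predictor solves a regularized convex problem \cite{CP18,SKM}, so robustness costs almost nothing in computation. The question here is whether this remains true for {\em Multivariate Linear Regression (MLR)}.

Chen and Paschalidis \cite{CP20} formulated the multivariate problem with an $\ell_r$ transport cost, and singled out the $\ell_r$ norm of the residual as the matching loss. They replaced the min-max problem by two convex relaxations. Their work leaves open $(i)$ whether some tractable relaxation always returns a nearly optimal coefficient matrix, and $(ii)$ if not, whether a richer model, such as a kernel machine, a neural network, or a denoiser followed by a regression, can efficiently match the best robust linear model. We answer both questions in the negative for $r\notin\{1,2,\infty\}$. The Euclidean case is tractable; see \cite{NK} for its least-squares version.

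The exact regularizer in this problem is an induced matrix norm. That norm is NP-hard to compute \cite{HO}, and hard to approximate within almost polynomial factors \cite{BV,BGGLT}; see \cite{HT} for a recent account. These results concern the {\em value} of the worst-case loss. They apply to DRO as the radius tends to zero, and on noiseless data {\em Ordinary Least Squares (OLS)} is then optimal. They therefore leave open that robust predictors are easy to find and only hard to certify.

Hardness of {\em finding} robust predictors has mostly been studied for classification. Worst-case reductions are known for learners with a restricted output class \cite{ADV,DKM}. For unrestricted outputs, \cite{BPR} gave a statistical query lower bound, and \cite{BLPR,DNV} gave cryptographic ones. Their data distributions are designed for the purpose, and Bubeck, Price and Razenshteyn \cite{BPR} name hardness for natural distributions as their main open question. In the usual PAC model there are also barriers to deriving such hardness from worst-case assumptions \cite{ABX}.

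Our main theorem places no restriction on the predictor other than its running time, and it uses only a worst-case assumption. The data are $\bx\sim\mathcal N(\mathbf 0,\bI)$ and $\by=\bA\bx$. OLS recovers $\bA$ exactly, and a rank-one correction of $\bA$ is robust. Yet for suitable $\bA$ no efficient method comes close to that robustness. We know of no earlier result of this kind for linear regression. The main step is a structural strengthening of the hardness of induced norms: it is hard to tell a matrix of very small norm from the sum of such a matrix and a \textbf{rank-one} matrix of norm one.

Section~\ref{s2} states the hardness results and explains the rank-one structure behind them. Section~\ref{s3} shows that batch prediction removes the obstacle, and Section~\ref{s4} concludes. The Supplementary contains the proofs.

\paragraph{Notational convention.} Real vectors and matrices are bold, and a prime denotes the transpose. The exponent $r$ is a fixed rational number or $\infty$, and $1/r+1/s=1$. We write $\op{\bA}\triangleq\max_{\|\bx\|_r\le1}\|\bA\bx\|_r$, so that $\op{\bA}=\|\bA'\|_{s\to s}$. Logarithms are to base 2, $[n]\triangleq\{1,\ldots,n\}$, and constants may depend on $r$. Algorithms read real inputs through their binary digits.

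\section{Formulations and Their Complexity}\label{s2}

We first define robust learning and state the main results. We then describe the matrix problem to which they reduce.

\subsection{Multivariate Linear Regression}

Let $\PP$ be a distribution of $\bz=(\bx,\by)\in\R^p\times\R^K$ with finite mean. Let $\Omega$ be the set of distributions on $\R^{p+K}$ within order-1 Wasserstein distance $\epsilon>0$ of $\PP$, for the cost $\|\bz_1-\bz_2\|_r$. The worst-case loss of a predictor $f:\R^p\to\R^K$ is
\[
R_{\PP}(f)\triangleq\sup_{\QQ\in\Omega}\E^{\QQ}\|\by-f(\bx)\|_r .
\]
If $f$ is randomized, the expectation includes its coins. We write $R_\PP(\bB)$ when $f(\bx)=\bB'\bx$, and set
\begin{equation}\label{dro}
R^*_{\PP}\triangleq\inf_{\bB}R_{\PP}(\bB).
\end{equation}
For an empirical distribution $\hat\PP_N$, this is the problem of \cite{CP20} with the $\ell_r$ loss. With $\tilde\bB\triangleq[-\bB',\ \bI_K]$, we have the standard identity (cf.\ \cite{MEK,SKM})
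\begin{equation}\label{exact}
R_\PP(\bB)=\E^{\PP}\|\by-\bB'\bx\|_r+\epsilon\op{\tilde\bB},
\qquad \op{\bB'}\le\op{\tilde\bB}\le1+\op{\bB'}.
\end{equation}
Indeed, the loss is $\op{\tilde\bB}$-Lipschitz in $\bz$. The resulting bound is approached by moving a fraction $\mu\to0$ of the mass a distance $\epsilon/\mu$ along a direction that attains the norm.

Our lower bound concerns the simplest model. Let $p=K=d$, and let $\PP_\bA$ be the law of
\[
\bx\sim\mathcal N(\mathbf 0,\bI_d),\qquad \by=\bA\bx .
\]

\begin{defi}[Robust Learner]
A learner is a randomized algorithm that receives $\bA$ and $\epsilon$, specified by rationals of at most $d$ bits each, and returns a program computing a predictor $f$. Its running time bounds both the training and each evaluation of $f$. It has {\em ratio} $\alpha$ if, on every input, $R_{\PP_\bA}(f)\le\alpha R^*_{\PP_\bA}$ with probability at least $2/3$.
\end{defi}

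A learner that knows $\bA$ can generate its own samples, so lower bounds in this model also apply to learning from data.

\begin{ass}\label{sat}
For some $\gamma>0$, 3SAT on inputs of length $n$ has no bounded-error randomized algorithm running in time $2^{O(n^\gamma)}$.
\end{ass}

This assumption follows from the randomized Exponential Time Hypothesis.

\begin{thm}\label{main}
\begin{enumerate}
\item[(a)] If $r\in\{1,2,\infty\}$, then for every $\tau>0$ there is a polynomial-time learner with ratio $1+\tau$. It uses only samples and returns a linear predictor.
\item[(b)] If $r\in(1,\infty)\setminus\{2\}$ and Assumption~\ref{sat} holds, there is $c>0$ such that, with
\[
\Lambda(d)\triangleq(\log d)^{c\log\log d},
\]
no learner has running time $2^{\Lambda(d)}$ and ratio $\Lambda(d)$ for all large $d$. In particular, no quasi-polynomial-time learner has a polylogarithmic ratio.
\end{enumerate}
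\end{thm}

Part (a) is a routine consequence of (\ref{exact}); the content is in (b). Its proof uses a single member of $\Omega$, which translates $\bx$ by a fixed vector and leaves $\by$ unchanged. The result therefore also holds for every smaller ambiguity set that contains these translations. This covers Wasserstein balls of every order, and adversarial examples of $\ell_r$ size $\epsilon$.

For methods that return a coefficient matrix, the factor is much larger.

\begin{thm}\label{proper}
Let $r\in(1,\infty)\setminus\{2\}$ and $0<\tau<1$. Under Assumption~\ref{sat}, no randomized polynomial-time algorithm, given a data set with $p=K=d$ and a radius $\epsilon$, returns with probability at least $2/3$ a matrix $\hat\bB$ such that
\[
R_{\hat\PP_N}(\hat\bB)\le 2^{(\log d)^{1-\tau}}R^*_{\hat\PP_N}.
\]
\end{thm}

The algorithm is not asked to estimate the objective. The theorem thus applies to any tractable regularizer, however its strength is tuned. For comparison, the MLR-SR relaxation of \cite{CP20} loses at most a factor $K^{1/r}$, because every row of $\tilde\bB$ has $\ell_s$ norm at most $\op{\tilde\bB}$.

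\subsection{A Rank-One Perspective on the Formulation}

An instance of {\em Unique Quadratic Equations (UQE)} of size $n\ge2$ is a system of at most $n$ quadratic equations in at most $n$ variables over $\F_2$, promised to have at most one solution. The task is to decide whether it has one.

\begin{thm}\label{spike}
Let $r\in(1,\infty)\setminus\{2\}$. Given a UQE instance of size $n$ and a rational $0<\eta<1$, one can compute a rational $d\times d$ matrix $\bG$ and a rational $\rho>0$ such that:
\begin{enumerate}
\item[(i)] if there is no solution, then $\op{\bG}\le\eta$;
\item[(ii)] if there is a solution, then $\op{\bG-\bv\bu'}\le\eta$ for some vectors with
\[
\|\bu\|_2=1,\qquad\|\bu\|_r=\|\bv\|_r=\rho,\qquad\|\bu\|_s=1/\rho .
\]
\end{enumerate}
Here $d\ge\max(n,1/\eta)$ and $\log d\le2^{O(\sqrt{\log n})}\log(2/\eta)$. The output numbers have $O(\log d)$ bits, and the running time is polynomial in $d$ and the input length.
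\end{thm}

To see why rank one matters, consider $\by=\bG\bx$ in case $(ii)$. Deleting $\bv\bu'$ from the coefficients costs only about $\rho$ in nominal loss, since $\bu'\bx$ is standard normal. Keeping it costs about $t\rho$ when $\bx$ is shifted by $t\bu$. For large $t$, a robust predictor must therefore differ from $\bG\bx$ by roughly $t\bv$ on most shifted inputs. A Gaussian change of measure shows that it does the same on at least about an $e^{-t^2}$ fraction of the unshifted inputs. Evaluating it at many random points then reveals $\bv$. If the large norm of $\bG$ were spread over many directions, as it is in the tensor powers used in \cite{BV}, deleting them would be expensive and this argument would fail.

To construct $\bG$, we encode the solution as one alternating multilinear form over a large finite field. The matrix takes a table of values, symmetrizes it, applies a Fourier transform in the last argument, and erases the frequencies that violate the equations. Using Fourier transforms to turn proof systems into norm problems is an idea from earlier work, e.g., \cite{BRS,BGGLT}, and the symmetrization is a version of folding \cite{BGS}. Our analysis is in the spirit of the low-error tests of \cite{RS} and the Grassmann tests of \cite{KMS,MZ}. The additional task here is to control the entire matrix when a solution exists, so that only one direction survives.

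\section{Performance Guarantees for Batch Prediction}\label{s3}

Theorem~\ref{main} concerns predictors that see one test point at a time. We now allow the predictor to see the covariates of $T$ independent test points $(\tilde\bx_i,\tilde\by_i)$ from an unknown $\QQ\in\Omega$. We use two assumptions, both of which hold for $\PP_\bA$ and OLS.

\begin{ass}\label{gauss}
Under $\PP$, $\bx\sim\mathcal N(\mathbf 0,\bI_p)$ and $\by$ has finite mean.
\end{ass}

\begin{ass}\label{fit}
We are given $\hat\bB$ with $\E^\PP\|\by-\hat\bB'\bx\|_r\le2\inf_\bB\E^\PP\|\by-\bB'\bx\|_r$.
\end{ass}

Let $1\le r<\infty$ and $b\triangleq\lceil r/2\rceil$. Let $\mathcal C$ be the set of batches $(\bar\bx_1,\ldots,\bar\bx_T)$ for which
\[
(2b)^b\|\btheta\|_2^{2b}-\frac1T\sum_{i=1}^T(\btheta'\bar\bx_i)^{2b}
\]
is a sum of squares of polynomials in $\btheta$. We solve
\begin{equation}\label{batch}
\min_{(\bar\bx_1,\ldots,\bar\bx_T)\in\mathcal C}\ \frac1T\sum_{i=1}^T\|\bar\bx_i-\tilde\bx_i\|_r
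\end{equation}
to additive accuracy $\epsilon$, and predict $\hat\bB'\bar\bx_i$ for the $i$-th point.

\begin{thm}\label{batchthm}
Problem (\ref{batch}) is convex, and for fixed $r$ it can be solved to this accuracy in polynomial time. Suppose Assumptions~\ref{gauss} and \ref{fit} hold, $0<\delta<1$, and $T\ge(p+4b)^{2b}/\delta$. For every $\QQ\in\Omega$ there is an event $\mathcal E$ of probability at least $1-\delta$, on an extension of the sample space, such that
\[
\E\Big[\mathbf 1_{\mathcal E}\,\frac1T\sum_{i=1}^T\|\tilde\by_i-\hat\bB'\bar\bx_i\|_r\Big]\le7\sqrt r\,R^*_\PP .
\]
\end{thm}

\textbf{Remark:} The method competes with the optimal robust coefficient matrix without computing it. It combines minimum-distance estimation under Wasserstein corruption \cite{ZJS} with sum-of-squares moment bounds \cite{HL,KSS}. It is consistent with Theorem~\ref{main}, because a large shifted batch reveals the hidden direction $\bu$.

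\section{Conclusions}\label{s4}

Under Assumption~\ref{sat}, Wasserstein robust MLR with the $\ell_r$ loss admits an efficient constant-factor learner exactly when $r\in\{1,2,\infty\}$. For the other norms the obstacle survives Gaussian covariates, exact knowledge of the model, and any efficient choice of predictor. Unlabeled test data remove it. Our hard coefficient matrices are worst-case constructions, and the results say nothing about typical ones. It remains open whether the hardness factors can be raised to a power of $d$.

\appendix
\section*{Supplementary}

\section{Proofs of Theorems \ref{main} and \ref{proper}}

This section uses Theorem~\ref{spike}, which is proved in Section~\ref{sB}.

Valiant and Vazirani \cite{VV} give a randomized polynomial-time map that sends unsatisfiable formulas to unsatisfiable ones, and sends satisfiable formulas to uniquely satisfiable ones with inverse polynomial probability. Introducing one variable per gate turns a formula into a quadratic system with the same number of solutions. Assumption~\ref{sat} therefore provides $\gamma_0\in(0,1]$ such that UQE has no bounded-error randomized algorithm running in time $2^{O(n^{\gamma_0})}$. Throughout, $n$ is sufficiently large.

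Both reductions take the output of Theorem~\ref{spike} and a positive integer $t\le1/\eta$, and set
\[
\bA=\bG/\eta,\qquad\epsilon=t\rho,\qquad\lambda=\rho/\eta .
\]
Thus $\epsilon=t\eta\lambda\le\lambda$. When there is a solution, let $\bB_0'=(\bG-\bv\bu')/\eta$. Then
\begin{equation}\label{comp}
\op{\bB_0'}\le1,\qquad\|\bA\bx-\bB_0'\bx\|_r=\lambda|\bu'\bx|,\qquad\|\bG\bu-\bv\|_r\le\eta\rho .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Take $\eta=1/n$, so that $\log d\le2^{C\sqrt{\log n}}$ for a constant $C$. With $c=\gamma_0/(2C^2)$ we have
\[
\alpha\triangleq\Lambda(d)=2^{c(\log\log d)^2}\le n^{\gamma_0/2}.
\]
Let $t=\lceil100n^{\gamma_0/2}\rceil$. Suppose the learner exists, and run it on $(\bA,\epsilon)$ to obtain $f$. To {\em test} a point $\tilde\bx$, compute
\[
\hat\bv=\frac\eta t\big(\bA\tilde\bx-f(\tilde\bx)\big)
\]
and a vector $\btheta$ with $\|\btheta\|_s=1$ and $\btheta'\hat\bv=\|\hat\bv\|_r$. The test passes if $\|\bG'\btheta\|_s>1/2$. If there is no solution, it never passes.

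Suppose there is a solution. By (\ref{exact}) and (\ref{comp}), $R^*_{\PP_\bA}\le\lambda+2\epsilon\le3\lambda$. Condition on the event that the learner attains its ratio. The law of $(\bx+t\bu,\bA\bx)$ belongs to $\Omega$, so
\[
\E\|\bA\bx-f(\bx+t\bu)\|_r\le3\alpha\lambda .
\]
With probability at least $1/2$, this norm is at most $6\alpha\lambda$. In that case, at $\tilde\bx=\bx+t\bu$,
\[
\hat\bv=\bG\bu+\frac\eta t\big(\bA\bx-f(\tilde\bx)\big),\qquad
\|\hat\bv-\bv\|_r\le\Big(\eta+\frac{6\alpha}t\Big)\rho\le\frac\rho{10}.
\]
It follows that $\btheta'\bv\ge0.8\rho$ and $\|\bG'\btheta\|_s\ge(\btheta'\bv)\|\bu\|_s-\eta\ge0.79$, so the test passes.

Let $\pi_0$ be the probability that it passes when $\tilde\bx\sim\mathcal N(\mathbf 0,\bI_d)$. The density of $\mathcal N(t\bu,\bI_d)$ with respect to this law is $\exp(t\bu'\tilde\bx-t^2/2)$, which has second moment $e^{t^2}$. By Cauchy--Schwarz, $1/2\le(\pi_0e^{t^2})^{1/2}$, so $\pi_0\ge e^{-t^2}/4$.

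Now test $\lceil20e^{t^2}\rceil$ independent standard Gaussian points, and accept if some test passes. This algorithm never accepts an unsolvable instance, and it accepts a solvable one with probability at least $\frac23(1-e^{-5})>0.6$. Its running time is $e^{t^2}\,\mathrm{poly}(d,2^{\Lambda(d)})=2^{O(n^{\gamma_0})}$, a contradiction.

Finite precision does not affect this bound. The predictor reads at most $2^{\Lambda(d)}$ digits, and these can be sampled with total variation error $o(e^{-t^2})$ in time $\mathrm{poly}(d,2^{\Lambda(d)},t)$. The inequalities in the test have constant slack.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{proper}]
Take $\eta=2^{-\lceil n^{\gamma_0/2}\rceil}$. Then $\log d\le n^{\gamma_0/2+o(1)}$ and $\alpha\triangleq2^{(\log d)^{1-\tau}}=\eta^{-o(1)}$. Let $t=\lceil100\alpha\rceil$.

Draw $\bx_1,\ldots,\bx_N$ uniformly from $\{\pm1\}^d$ and set $\by_i=\bA\bx_i$. For a Euclidean unit vector $\mathbf a$, Khintchine's inequality gives $1/\sqrt3\le\E|\mathbf a'\bx_1|\le1$. By symmetrization and contraction, the largest deviation of the empirical mean from this expectation, over all such $\mathbf a$, has mean at most $4\sqrt{d/N}$. Hence, for a suitable $N=O(d)$, with probability at least $0.99$,
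\[
\tfrac12\|\mathbf a\|_2\le\frac1N\sum_i|\mathbf a'\bx_i|\le2\|\mathbf a\|_2\qquad\text{for all }\mathbf a .
\]
Assume this, and assume that the algorithm succeeds. Put $\bD=\bA-\hat\bB'$, and compute the training loss $L=\frac1N\sum_i\|\bD\bx_i\|_r$.

If there is no solution, then $R^*_{\hat\PP_N}\le R_{\hat\PP_N}(\bA')\le2\epsilon$. So $L\le2\alpha t\eta\lambda<0.1\lambda$.

If there is a solution, then $R^*_{\hat\PP_N}\le R_{\hat\PP_N}(\bB_0)\le4\lambda$. So $\epsilon\op{\hat\bB'}\le4\alpha\lambda$, which gives $\|\hat\bB'\bu\|_r\le0.04\lambda$. By (\ref{comp}), $\|\bA\bu\|_r\ge(1-\eta)\lambda$, and thus $\|\bD\bu\|_r\ge0.9\lambda$. Choose $\btheta$ with $\|\btheta\|_s=1$ and $\btheta'\bD\bu=\|\bD\bu\|_r$. Then
\[
L\ge\frac1N\sum_i|\btheta'\bD\bx_i|\ge\tfrac12\|\bD'\btheta\|_2\ge0.45\lambda .
\]
Comparing $L$ with $\lambda/4$ decides UQE with probability at least $0.65$ in time $\mathrm{poly}(d)=2^{O(n^{\gamma_0})}$, a contradiction.
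\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
We may assume that $\tau$ is small. The function $L(\bD)=\E\|\bD\bx\|_r$ is a norm on $\R^{d\times d}$. The map $\bx\mapsto\|\bD\bx\|_r$ has Euclidean Lipschitz constant $\max_{\|\btheta\|_s=1}\|\bD'\btheta\|_2\le\sqrt{\pi/2}\,L(\bD)$. By Gaussian concentration, its empirical mean $\hat L(\bD)$ lies in $(1\pm\tau)L(\bD)$ except with probability $2e^{-N\tau^2/\pi}$.

The unit sphere of $L$ has a $\tau$-net of size at most $(3/\tau)^{d^2}$, and $\hat L$ is a seminorm. So $N=O(d^2\tau^{-2}\log(3/\tau))$ samples give $\hat L=(1\pm O(\tau))L$ everywhere, with probability at least $2/3$. By (\ref{exact}), it now suffices to minimize $R_{\hat\PP_N}$ to additive accuracy $\tau\epsilon\le\tau R^*_{\PP_\bA}$ and to rescale $\tau$. For $r=1,\infty$ the induced norm is the largest absolute column or row sum, and this is a linear program. For $r=2$ it is a semidefinite program.
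\end{proof}

\section{Proof of Theorem \ref{spike}}\label{sB}

Let $\F$ be the field of order $q$, a large power of 2 chosen in Section~\ref{final}. Let $\chi(c)=(-1)^{\mathrm{Tr}\,c}$ be its standard additive character. Random points are uniform and independent unless stated otherwise.

An {\em $i$-form} on an $\F$-vector space $U$ is an alternating $i$-linear map $U^i\to\F$. We write the exterior product as juxtaposition. It is commutative in characteristic 2, and the squarefree monomials in a basis of $U^*$ are a basis for the forms. We repeatedly use the Schwartz--Zippel bound: a nonzero polynomial of degree at most $i$, and in particular a nonzero $i$-form, vanishes at a random point with probability at most $i/q$.

\subsection{Equations with Few Unknowns}

Let $j=\lceil\sqrt{\log(n+1)}\rceil$, $m=2^j$ and $k=6j$, so that $m^j\ge n+1$. Take linearly independent 1-forms $\xi_{l,i}$ for $l\in[k]$ and $i\in[m]$. A form has {\em type} $S\subseteq[k]$ if it is a linear combination of the monomials $\prod_{l\in S}\xi_{l,i_l}$. Such a form is an array indexed by $[m]^S$. The product of forms of disjoint types is the tensor product of their arrays.

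\begin{lem}\label{system}
The UQE instance can be converted into a system of polynomial equations in $2+3jm^2$ unknown forms $F_\nu$ of prescribed types $S_\nu$, with the same number of solutions. The coefficients are forms in the $\xi_{l,i}$, and each equation equates two forms of the same degree, at most $k$.
\end{lem}

\begin{proof}
Use $m^j$ variables $c_i\in\F$. Impose $c_1^2=1$, impose $c_i^2+c_ic_1=0$ on the original variables, and impose $c_i^2=0$ on the unused ones. Homogenize the original equations with $c_1$. This gives at most $m^{2j}$ linear equations in $c\otimes c$, with the same number of solutions $c$ as the instance.

We next show how to express a prescribed linear image, of type $S^+$, of an expression $P$ of type $S$. Let $\bar S=\{\bar l:l\in S\}$ be a copy of $S$ in $[k]$, with $S,\bar S,S^+$ pairwise disjoint. Write the matrix of the linear map as a constant form $\Gamma$ of type $\bar S\cup S^+$, and start with $E=\Gamma P$. For each $l\in S$ in turn, introduce $m^2$ new unknowns $F_{i_1,i_2}$, whose type is that of $E$ with $l,\bar l$ removed. Impose
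\[
E=\sum_{i_1,i_2\in[m]}\xi_{l,i_1}\,\xi_{\bar l,i_2}\,F_{i_1,i_2},
\]
and then replace $E$ by $\sum_iF_{i,i}$. The equation determines the new unknowns uniquely, as slices of $E$. The replacement contracts the indices $l$ and $\bar l$. After the last step, $E$ is the required image of $P$.

Split $[k]$ into blocks $J_1,\ldots,J_6$ of size $j$, and take unknowns $C_1,C_2$ of types $J_1,J_2$. Use the construction with $P=C_1$ and $(S,\bar S,S^+)=(J_1,J_3,J_2)$ to require that $C_1$ and $C_2$ are the same array $c$. Use it with $P=C_1C_2$ and $(J_1\cup J_2,\,J_3\cup J_4,\,J_5\cup J_6)$ to impose the linear equations on $c\otimes c$.
\end{proof}

\subsection{Encoding an Assignment as One Form}

Add independent 1-forms $g_1,\ldots,g_k$, and a 1-form $e_{\nu,I}$ for each unknown $F_\nu$ and each $I\subseteq[k]$ with $|I|=k-|S_\nu|$. Let $U$ be the space whose dual has the $\xi$'s, $g$'s and $e$'s as a basis. Its dimension $M$ satisfies
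\[
k+1\le M\le km+k+2^k(2+3jm^2)=2^{O(\sqrt{\log n})}.
\]
Write $g_I=\prod_{i\in I}g_i$. An assignment $F=(F_\nu)$ of the prescribed types, whether or not it is a solution, is encoded by the $(k+1)$-form
\[
\omega_F\triangleq\sum_\nu\sum_Ie_{\nu,I}\,g_I\,F_\nu .
\]

We now define a test on pairs $(X,z)\in U^k\times U^*$. Regard $X$ as a linear map $\F^k\to U$. The pullback $X^*$ of forms is an algebra homomorphism. Call $X$ {\em regular} if $g_{[k]}(X)\ne0$. In that case the $X^*g_i$ are a basis of $(\F^k)^*$. So for each $\nu$ there is a unique $|S_\nu|$-form $\Phi_\nu$ on $\F^k$ with
\[
(X^*g_I)\,\Phi_\nu=z_{\nu,I}\cdot\det\qquad\text{for all }I,
\]
where $z_{\nu,I}$ is the coefficient of $e_{\nu,I}$ in $z$. We {\em accept} $(X,z)$ if $X$ is not regular, or if the $\Phi_\nu$ satisfy the equations of Lemma~\ref{system} with every coefficient pulled back by $X$.

\begin{lem}\label{test}
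If $F$ is a solution, then $(X,\omega_F(X,\cdot))$ is accepted for every $X$. Otherwise it is accepted with probability at most $2k/q$.
\end{lem}

\begin{proof}
For $z=\omega_F(X,\cdot)$ we have $z_{\nu,I}=(g_IF_\nu)(X)$. Hence $\Phi_\nu=X^*F_\nu$ for regular $X$, which proves the first claim. If $F$ is not a solution, the two sides of some equation differ by a nonzero form of degree at most $k$. Its pullback vanishes with probability at most $k/q$. Also, $X$ fails to be regular with probability at most $k/q$.
\end{proof}

The forms $\omega_F$ can be recognized by their symmetry. Let $\mathcal G=(\F^\times)^k\times GL_k(\F)$. An element $(\mu,h)$ acts linearly on $U^*$ as follows. It multiplies $\xi_{l,i}$ by $\mu_l$, and it acts by $h$ on the span of the $g_i$. On the span of $\{e_{\nu,I}\}_I$, it acts by $\prod_{l\in S_\nu}\mu_l^{-1}$ times the inverse transpose of the matrix by which $h$ acts on $\{g_I\}_I$. This action extends to all forms and fixes every $\omega_F$.

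\begin{lem}\label{orbit}
If the $\mathcal G$-orbit of a $(k+1)$-form $\omega$ has fewer than $(q-1)/(k+1)$ elements, then $\omega=\omega_F$ for some assignment $F$.
\end{lem}

\begin{proof}
Consider the subgroup in which $h$ is diagonal. It multiplies each monomial of degree $k+1$ by a Laurent monomial in its $2k$ coordinates, with exponents of absolute value at most $k+1$. If a monomial of $\omega$ had a nonzero exponent, varying that coordinate would produce at least $(q-1)/(k+1)$ distinct forms. So all exponents vanish.

For a monomial with $i$ factors of the form $e_{\nu,I}$, the exponents sum to $(k+1-i)-ki=(k+1)(1-i)$. Hence $i=1$. The individual exponents then show that
\[
\omega=\sum_{\nu,I}e_{\nu,I}\,g_I\,F_{\nu,I},\qquad F_{\nu,I}\text{ of type }S_\nu .
\]
The same argument applies to every member of the orbit. Thus $\omega$ is fixed by every conjugate of a diagonal matrix. Since $q>2$, each elementary transvection is a commutator of a transvection and a diagonal matrix, so these conjugates generate $GL_k(\F)$. In particular, permutation matrices fix $\omega$. They permute the $g_I$ and the $e_{\nu,I}$ in the same way, so $F_{\nu,I}$ does not depend on $I$.
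\end{proof}

\subsection{Recovering Forms from Fourier Coefficients}

The group $SL_{i+1}(\F)$ acts on $U^{i+1}$ by taking linear combinations of the entries. Call $\phi:U^{i+1}\to\R$ {\em $SL$-invariant} if this action preserves it. For an $(i+1)$-form $\omega$, the function $\chi(\omega)$ is $SL$-invariant. We write
\[
\hat\phi(\omega)\triangleq\E[\phi\,\chi(\omega)],\qquad(\mathcal M\phi)(X)\triangleq\E_y\phi(X,y),\qquad\phi_a\triangleq\phi(a,\cdot).
\]
We use the same subscript notation when several initial arguments are fixed. Fixing arguments preserves $SL$-invariance in the remaining ones.

\begin{lem}\label{mix}
If $i\ge1$ and $\phi:U^{i+1}\to\R$ is $SL$-invariant, then $\E(\mathcal M\phi-\E\phi)^2\le q^{-1}\E\phi^2$.
\end{lem}

\begin{proof}
Expand $\phi$ in the characters $\chi(\sum_lz_l(a_l))$, indexed by $Z=(z_1,\ldots,z_{i+1})\in(U^*)^{i+1}$. The coefficients are constant on $SL_{i+1}(\F)$-orbits, and $\mathcal M$ keeps those with $z_{i+1}=0$. The last entry of a random member of the orbit of $Z\neq0$ is $\sum_lc_lz_l$, for a uniform nonzero $c\in\F^{i+1}$. It vanishes with probability at most $(q^i-1)/(q^{i+1}-1)\le1/q$. Parseval's identity gives the claim.
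\end{proof}

The next lemma is the core of the analysis. It shows that, for most $a$, every form correlated with $\phi_a$ extends to a form correlated with $\phi$.

\begin{lem}\label{lift}
Let $1\le i\le k$, $0<\zeta\le1/2$ and $q\ge\zeta^{-8M}$. Let $\phi:U^{i+1}\to[-1,1]$ be $SL$-invariant. Call $a\in U$ {\em bad} if some $i$-form $\beta$ with $|\hat\phi_a(\beta)|\ge\zeta$ is not equal to $\omega(a,\cdot)$ for any $(i+1)$-form $\omega$ with $|\hat\phi(\omega)|\ge\zeta/2$. Then $\Pr[a\text{ is bad}]<\zeta$.
\end{lem}

\begin{proof}
Suppose otherwise. For each bad $a$, fix such a form $\beta_a$, and let $\sigma_a$ be the sign of $\hat\phi_a(\beta_a)$. For other $a$, set $\sigma_a=0$ and $\beta_a=0$. Below, $Y$ ranges over $U^{i-1}$. The numerical inequalities follow from $q\ge\zeta^{-8M}$ and $M\ge k+1\ge2$.

{\em Step 1: $\beta_a(a,\cdot)=0$.} Let $a$ be bad. For every $c\in\F$ we have $\phi(a,y+ca,Y)=\phi(a,y,Y)$. Averaging over $c$ gives
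\[
\hat\phi_a(\beta_a)=\E_{y,Y}\big[\phi(a,y,Y)\,\chi(\beta_a(y,Y))\,\mathbf 1\{\beta_a(a,Y)=0\}\big].
\]
So $\beta_a(a,\cdot)$ vanishes with probability at least $\zeta>k/q$, and is therefore zero.

{\em Step 2: many pairs are consistent.} Write $a\sim b$ if $a$ and $b$ are bad and $\beta_a(b,\cdot)=\beta_b(a,\cdot)$. Put
\[
\psi(a,y,Y)=\sigma_a\chi(\beta_a(y,Y)),\qquad\bar\psi(a,y,Y)=\E_{c\in\F}\,\psi(a+cy,y,Y).
\]
By invariance, $\E[\phi\bar\psi]=\E[\phi\psi]\ge\zeta^2$. The map $\psi\mapsto\bar\psi$ is an orthogonal projection, so Cauchy--Schwarz gives
\[
\zeta^4\le\E\bar\psi^2=\E\big[\psi(a,y,Y)\,\psi(a+cy,y,Y)\big].
\]
The value $c=0$ contributes at most $1/q$. For $c\ne0$, the point $b=a+cy$ is uniform and independent of $a$, and $y=c^{-1}(a+b)$. By Step 1, the product inside the expectation is $\sigma_a\sigma_b\chi(c^{-1}\Delta(Y))$, where $\Delta=\beta_a(b,\cdot)+\beta_b(a,\cdot)$. Moreover,
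\[
\frac1q\sum_{c\ne0}\chi(c^{-1}\Delta(Y))=\mathbf 1\{\Delta(Y)=0\}-\frac1q .
\]
A nonzero $\Delta$ vanishes with probability at most $(k-1)/q$. Hence
\[
\Pr[a\sim b]\ge\zeta^4-(k+1)/q\ge\zeta^5 .
\]

{\em Step 3: a common extension.} By Jensen's inequality, random $a,b_1,\ldots,b_M$ satisfy $a\sim b_l$ for all $l$ with probability at least $\zeta^{5M}$. The $b_l$ fail to be a basis of $U$ with probability at most $2/q$. So there is a basis for which the set $\mathcal S=\{a:a\sim b_l\text{ for all }l\}$ has density at least $\zeta^{5M}/2>2/q$. Define a multilinear map $\omega$ on $U^{i+1}$ by
\[
\omega(a,b_l,Y)=\beta_{b_l}(a,Y),
\]
extended linearly in the second argument. For $a\in\mathcal S$, consistency gives $\omega(a,\cdot)=\beta_a$.

By construction, $\omega(a,y,Y)$ vanishes when two entries of $(a,Y)$ coincide. For fixed $Y$, the quadratic polynomial $a\mapsto\omega(a,a,Y)$ vanishes on $\mathcal S$ by Step 1, and hence vanishes identically. By polarization, $\omega$ is symmetric in its first two arguments. It therefore also vanishes when $y$ equals an entry of $Y$. Thus $\omega$ is an $(i+1)$-form.

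{\em Step 4: the extension correlates with $\phi$.} The function $a\mapsto\hat\phi_a(\omega(a,\cdot))$ is a conditional expectation of $\mathcal M(\phi\chi(\omega))$. It has mean $\hat\phi(\omega)$, and by Lemma~\ref{mix} its variance is at most $1/q$. On $\mathcal S$ its absolute value is at least $\zeta$. If $|\hat\phi(\omega)|<\zeta/2$, its variance would be at least $\zeta^{5M+2}/8>1/q$. So $|\hat\phi(\omega)|\ge\zeta/2$, which contradicts the choice of $\beta_a$ for $a\in\mathcal S$.
\end{proof}

\subsection{The Matrix}\label{final}

Assume for now that $r>2$. We will choose $\delta\le1/2$ with $\log(1/\delta)=O(\log(2/\eta))$ and $\delta\le\eta$. Put $\delta_0=2^{-k}\delta$. Let $q$ be the least power of 2 such that $q\ge\delta_0^{-8M}$ and $\log q$ is a multiple of twice the numerator of $r$. The second condition makes all normalizations below rational. Set $d=q^{M(k+1)}$. Then $d\ge\max(n,1/\eta)$ and
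\[
\log d=O\big(kM^2(k+\log(1/\delta))\big)\le2^{O(\sqrt{\log n})}\log(2/\eta).
\]

The group $\mathcal G$ acts on $U$ by duality, and hence on $U^{k+1}$ entry by entry. This action commutes with that of $SL_{k+1}(\F)$. Let $\mathcal P$ be the operator that averages a function over both groups, and call $\phi$ {\em invariant} if $\mathcal P\phi=\phi$. Define
\[
(H\phi)(X,z)\triangleq\mathbf 1\{(X,z)\text{ is accepted}\}\ \E_y\big[(\mathcal P\phi)(X,y)\,\chi(z(y))\big].
\]
Both $U^{k+1}$ and $U^k\times U^*$ have $d$ elements, and the product of the two groups has at most $d^2$ elements. So $H$ is a $d\times d$ matrix of $O(\log d)$-bit rationals, computable in time $\mathrm{poly}(d)$. We use the norms
\[
\|\phi\|_{L_r}=(\E|\phi|^r)^{1/r},\qquad\out{\psi}=\Big(\E_X\sum_z|\psi(X,z)|^r\Big)^{1/r}.
\]

If there is no solution, put $D=H$. Otherwise, let $\omega_*$ encode the unique solution, let $v_*$ be the indicator of the pairs $(X,\omega_*(X,\cdot))$, and put
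\[
D\phi=H\phi-\hat\phi(\omega_*)\,v_* .
\]
We will show that $\out{D\phi}\le\eta\|\phi\|_{L_r}$. Since $\chi(\omega_*)$ is invariant, $D=D\mathcal P$ in both cases. As $\mathcal P$ contracts $L_r$, it suffices to treat invariant $\phi$.

\begin{lem}\label{bounded}
Let $\kappa=\min(r-2,1)/r$. If $\phi$ is invariant and $|\phi|\le1$, then $\out{D\phi}\le8\delta^\kappa$.
\end{lem}

\begin{proof}
Let $\mathcal L=\{\omega:|\hat\phi(\omega)|\ge\delta_0\}$. For distinct $(k+1)$-forms,
\[
0\le\E\chi(\omega_1+\omega_2)=\Pr_X[(\omega_1+\omega_2)(X,\cdot)=0]\le k/q\le\delta_0^2/2 .
\]
Apply Cauchy--Schwarz to $\phi$ and $\sum_{\omega\in\mathcal L}\mathrm{sign}(\hat\phi(\omega))\chi(\omega)$. This gives $|\mathcal L|^2\delta_0^2\le|\mathcal L|+|\mathcal L|^2\delta_0^2/2$, so
\[
|\mathcal L|\le2/\delta_0^2<(q-1)/(k+1).
\]
The set $\mathcal L$ is a union of $\mathcal G$-orbits. By Lemma~\ref{orbit}, each of its members is some $\omega_F$.

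We discard three sets of tuples $X=(a_1,\ldots,a_k)$.
\begin{enumerate}
\item Discard $X$ if, for some $l\in[k]$, the point $a_l$ is bad for $\phi_{a_1,\ldots,a_{l-1}}$ at the threshold $\zeta=2^l\delta_0$. By Lemma~\ref{lift}, this has probability at most $\sum_l2^l\delta_0\le2\delta$. For the remaining $X$, extending $k$ times shows that every $z$ with $|\hat\phi_X(z)|\ge\delta$ equals $\omega(X,\cdot)$ for some $\omega\in\mathcal L$.
\item Discard $X$ if $(X,\omega_F(X,\cdot))$ is accepted for some $\omega_F\in\mathcal L$ such that $F$ is not a solution. By Lemma~\ref{test}, this has probability at most $2k|\mathcal L|/q\le\delta$.
\item If there is a solution, discard $X$ when $|\hat\phi_X(\omega_*(X,\cdot))-\hat\phi(\omega_*)|>\delta$. By Lemma~\ref{mix} applied to $\phi\chi(\omega_*)$, this has probability at most $1/(q\delta^2)\le\delta$.
\end{enumerate}
For every remaining $X$ and every $z$, we have $|D\phi(X,z)|\le\delta$. For $z=\omega_*(X,\cdot)$, which is always accepted, this follows from item 3. For all other $z$ it follows from items 1 and 2 and the uniqueness of the solution.

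For every $X$, Parseval's identity and the triangle inequality give $\sum_z|D\phi(X,z)|^2\le4$. Therefore
\[
\out{D\phi}^r\le4\delta^{r-2}+4\delta\cdot2^r\le(8\delta^\kappa)^r.\qedhere
\]
\end{proof}

Now let $\phi$ be invariant with $\|\phi\|_{L_r}=1$, and set $\Theta=\delta^{-\kappa/2}$. Write $\phi=\phi^{\le}+\phi^{>}$, where $\phi^\le=\phi\,\mathbf 1\{|\phi|\le\Theta\}$. Both parts are invariant. Lemma~\ref{bounded} gives $\out{D\phi^\le}\le8\Theta\delta^\kappa=8/\Theta$. Also, $\E|\phi^>|\le\Theta^{1-r}\le1/\Theta$.

The operator $\psi\mapsto\mathcal M\mathcal P\psi-\E\psi$ has norm at most $q^{-1/2}$ on $L_2$ by Lemma~\ref{mix}, and at most 2 on $L_\infty$. By the Riesz--Thorin theorem, its norm on $L_r$ is at most $2q^{-1/r}\le2/\Theta$. Hence $\|\mathcal M|\phi^>|\|_{L_r}\le3/\Theta$. Each Fourier coefficient is bounded by the $L_1$ norm, and their squares sum to the squared $L_2$ norm, so
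\[
\sum_z|H\phi^>(X,z)|^r\le\big(\mathcal M|\phi^>|(X)\big)^{r-2}\ \mathcal M\big(|\phi^>|^2\big)(X).
\]
Average over $X$, and apply H\"older's inequality with exponents $r/(r-2)$ and $r/2$. Since $\|\mathcal M(|\phi^>|^2)\|_{L_{r/2}}\le1$, we obtain $\out{H\phi^>}^r\le(3/\Theta)^{r-2}$. When there is a solution, the rank-one term of $D\phi^>$ has norm $|\widehat{\phi^>}(\omega_*)|\le1/\Theta$. Altogether,
\[
\out{D\phi}\le9/\Theta+(3/\Theta)^{1-2/r}.
\]
This is at most $\eta$ when $\delta=(\eta/2)^{C}$ for a large enough constant $C$ depending on $r$.

It remains to pass to ordinary $\ell_r$ norms. Let $\bG=q^{M/r}H$, and let $\bv_*$ and $\mathbf w$ be the vectors of values of $v_*$ and $\chi(\omega_*)$. They have $q^{Mk}$ and $d$ nonzero entries respectively, all equal to $\pm1$. The bound on $D$ says that $\op{\bG}\le\eta$ when there is no solution, and otherwise that
\[
\Big\|\bG-\frac{\bv_*\mathbf w'}{\|\bv_*\|_r\|\mathbf w\|_s}\Big\|_{r\to r}\le\eta .
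\]
For $1<r<2$, carry out the construction for $s>2$ and transpose. In either case the rank-one term is $\mathbf a\mathbf b'/(\|\mathbf a\|_r\|\mathbf b\|_s)$, where $\mathbf b\in\{0,\pm1\}^d$ has a known number $d_1$ of nonzero entries. The choices
\[
\rho=d_1^{1/r-1/2},\qquad\bu=\mathbf b/\sqrt{d_1},\qquad\bv=\rho\,\mathbf a/\|\mathbf a\|_r
\]
complete the proof of Theorem~\ref{spike}.\qed

\section{Proof of Theorem \ref{batchthm}}

For $\mu\in[0,1]$, the binary form $\mu a_1^{2b}+(1-\mu)a_2^{2b}-(\mu a_1+(1-\mu)a_2)^{2b}$ is nonnegative, and hence a sum of squares. Substituting linear functions of $\btheta$ for $a_1,a_2$ shows that $\mathcal C$ is convex. The set $\mathcal C$ contains every batch with all $\|\bar\bx_i\|_2\le1$, and its members satisfy $\|\bar\bx_i\|_2\le\sqrt{2b}\,T^{1/(2b)}$. Approximate membership is a semidefinite program of polynomial size. The ellipsoid method \cite{GLS} therefore solves (\ref{batch}) in polynomial time.

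Couple the test points with independent points $(\bx_i,\by_i)\sim\PP$ so that $\E\|\tilde\bx_i-\bx_i\|_r\le\epsilon$. Let $\boldsymbol\Delta$ be the difference between $\frac1T\sum_i\bx_i^{\otimes b}(\bx_i^{\otimes b})'$ and its mean. Then
\[
\E\|\boldsymbol\Delta\|_F^2\le\E\|\bx\|_2^{4b}/T\le(p+4b)^{2b}/T\le\delta .
\]
So the event $\mathcal E=\{\|\boldsymbol\Delta\|_F\le1\}$ has probability at least $1-\delta$. On this event, $\bI-\boldsymbol\Delta$ is positive semidefinite. Since $\E(\btheta'\bx)^{2b}=(2b-1)!!\,\|\btheta\|_2^{2b}$ and $(2b-1)!!+1\le(2b)^b$, the batch $(\bx_1,\ldots,\bx_T)$ then lies in $\mathcal C$. Consequently,
\begin{equation}\label{move}
\E\Big[\mathbf 1_{\mathcal E}\frac1T\sum_i\|\bar\bx_i-\tilde\bx_i\|_r\Big]\le2\epsilon .
\end{equation}

Fix any $\bB$, and let $\bD=(\bB-\hat\bB)'$ have rows $\mathbf d_l'$. Membership in $\mathcal C$ and $r\le2b$ give $\frac1T\sum_i|\mathbf d_l'\bar\bx_i|^r\le(2b)^{r/2}\|\mathbf d_l\|_2^r$. Also, $\|\mathbf d_l\|_2=\sqrt{\pi/2}\,\E|\mathbf d_l'\bx|$. By Jensen's inequality and Assumption~\ref{fit},
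\begin{equation}\label{diff}
\frac1T\sum_i\|\bD\bar\bx_i\|_r\le\sqrt{2b}\Big(\sum_l\|\mathbf d_l\|_2^r\Big)^{1/r}\le\sqrt{\pi b}\,\E\|\bD\bx\|_r\le3\sqrt{\pi b}\,\E^\PP\|\by-\bB'\bx\|_r .
\end{equation}
Finally,
\[
\tilde\by_i-\hat\bB'\bar\bx_i=(\tilde\by_i-\bB'\tilde\bx_i)+\bB'(\tilde\bx_i-\bar\bx_i)+\bD\bar\bx_i .
\]
By (\ref{move}), (\ref{diff}) and (\ref{exact}), the expectation in the theorem is at most
\[
R_\PP(\bB)+2\epsilon\op{\bB'}+3\sqrt{\pi b}\,\E^\PP\|\by-\bB'\bx\|_r\le(1+3\sqrt{\pi b})R_\PP(\bB)\le7\sqrt r\,R_\PP(\bB).
\]
Taking the infimum over $\bB$ completes the proof.\qed

\end{document}
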